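\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\LDA}{\ensuremath{\mathsf{LDA}}}
\newcommand{\E}[1]{\mathtt{E}_{#1}}
\newcommand{\I}[1]{\mathtt{I}_{#1}}
\newcommand{\Ip}[1]{\widehat{\mathtt{I}}_{#1}}
\newcommand{\R}[1]{\mathrel{\mathcal{R}_{#1}}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Cxt}{\mathit{Cxt}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\fm}{\mathit{fm}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\lzero}{\mathcal{L}^{0}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

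\title{Strong Completeness and Its Limits\\ for Epistemic Logic with Belief Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lorini proved that his logic \LDA{} of explicit and implicit belief is complete, for single formulas, with respect to consistent belief base models. We extend this theorem to infinite sets of premises and to classes of models defined by standing assumptions. The semantics is not compact, but one infinitary rule makes \LDA{} complete for arbitrary premises and assumptions. A finitary version of the rule suffices if the assumptions are schemata with finitely many fixed atoms and the premises leave infinitely many atoms unused. Without standing assumptions, \LDA{} itself suffices if some formula of the explicit language never occurs under an explicit belief operator in the premises or the conclusion. Under the same kind of restriction, we obtain ordinary axiomatizations for a syntactic class of schemata that includes introspection. Finally, consequence from the full description of a multi-agent belief base is EXPTIME-complete for finite bases and $\Pi^1_1$-complete for computable ones.
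\end{abstract}

\section{Introduction}

Logics for resource-bounded agents separate the beliefs that an agent actually holds, called \emph{explicit}, from their consequences, called \emph{implicit} \cite{Levesque,FH}. In the semantics of Lorini \cite{Source}, the explicit beliefs of an agent form a \emph{belief base}, and her doxastic alternatives are the states of a given context that satisfy this base. The main theorem of \cite{Source} says that a simple calculus, \LDA, derives exactly the formulas valid in consistent models of this kind, and that the logic is PSPACE-complete. The approach has since been extended to correct and introspective beliefs, to group beliefs and to other attitudes \cite{Lorini19,Lorini20,Herzig,Rapion,Cognitive}.

As far as we know, the completeness theorems in this line of work all concern single formulas, and each class of models is handled separately. However, simple facts about belief bases already take infinitely many formulas to state. Examples are ``this is all that agent 1 explicitly believes'' and ``whatever is in the base of agent 1 is in the base of agent 2''. The second fact entails that agent 2 has all the implicit beliefs of agent 1. \LDA{} cannot derive this, because its axioms never express that a state is excluded \emph{only if} some explicit belief excludes it.

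Our aim is to axiomatize the entire consequence relation. We consider premises $\Gamma$, true at the actual state, and standing assumptions $\Theta$, true at all states of the model. We prove three completeness theorems.

\begin{enumerate}
\item For \emph{arbitrary} $\Gamma$ and $\Theta$, it suffices to add one infinitary rule to \LDA{} (Theorem~\ref{thm:omega}).
\item If $\Theta$ is closed under substitution for all but finitely many atoms, and $\Gamma$ leaves infinitely many atoms unused, a finitary version of the rule suffices (Theorem~\ref{thm:fin}). So every class of models defined by finitely many schemata has a complete finitary calculus.
\item If $\Theta$ is given by what we call legal \emph{link schemata}, no new rule is needed. One adds to each schema its counterpart for implicit belief (Theorem~\ref{thm:link}). Here we require that some formula of the explicit language never occur under an explicit belief operator in the premises, the conclusion or the fixed side formulas of the schemata.
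\end{enumerate}

The completeness theorem of \cite{Source} is the case $\Gamma=\Theta=\emptyset$ of the third result. For $\Theta=\emptyset$ that result also holds when the context is fixed to be the largest consistent one, and its restriction cannot be dropped.

We then measure the cost of infinite premise sets. Consequence from the full description of a state is EXPTIME-complete for finite states and $\Pi^1_1$-complete for computable states. In the largest consistent context, truth at computable states is many-one equivalent to second-order arithmetic.

Section~\ref{sec:lang} recalls the language and introduces links. Section~\ref{sec:sem} presents the semantics and shows that it is not compact. Section~\ref{sec:models} gives two model constructions, from which Section~\ref{sec:ax} derives the completeness theorems. Section~\ref{sec:cx} contains the complexity results, and Section~\ref{sec:rel} discusses related work.

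\section{Language and Link Schemata}\label{sec:lang}

Fix a countably infinite set $\Atm$ of atoms and a set $\Agt=\{1,\dots,n\}$ of agents, with $n\geq 1$. As in \cite{Source}, the explicit language $\lzero$ and the full language $\lang$ are generated, respectively, by
\[
\alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \E{i}\alpha ,
\qquad\qquad
\phi ::= \alpha \mid \neg\phi \mid \phi\wedge\phi \mid \I{i}\phi .
\]
The operator $\E{i}$ stands for explicit belief and $\I{i}$ for implicit belief. The other connectives are abbreviations, and $\Ip{i}$ is $\neg\I{i}\neg$. The letters $\alpha,\beta,\gamma$ always range over $\lzero$. Atoms and formulas $\E{i}\alpha$ are called \emph{prime}. Thus $\lang$ is the usual modal language with $n$ boxes whose variables are the prime formulas.

\begin{definition}[Non-exhaustive set]
For $X\subseteq\lang$, let $\Sigma(X)$ be the set of all subformulas of those $\alpha$ for which some $\E{i}\alpha$ occurs in a member of $X$. The set $X$ is \emph{non-exhaustive} if $\Sigma(X)\neq\lzero$.
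\end{definition}

Finite sets are non-exhaustive. So are sets that omit one atom, and sets in which the nesting of the operators $\E{i}$ is bounded.

\begin{definition}[Link]
A \emph{path} is an expression with one hole $\#$, generated by
\[
F ::= \# \mid \chi\vee F \mid \I{j}F \mid \E{j}F \qquad (\chi\in\lang).
\]
The formulas $\chi$ are its \emph{side formulas}, and $F(\psi)$ is the result of filling the hole with $\psi$. A \emph{link} is an expression with two holes of the form
\[
\ell(\#_1,\#_2)=F\big(G(\#_1)\vee H(\#_2)\big),
\]
where $F,G,H$ are paths. It is \emph{implicit} if the clause $\E{j}F$ is not used in building these paths. The implicit link $\ell^\circ$ is obtained from $\ell$ by using $\I{j}$ in place of $\E{j}$ at every application of that clause. Side formulas are left unchanged.
\end{definition}

\begin{definition}[Link schema]
A \emph{link schema} is a schema $\ell(\neg\E{i}\alpha,\alpha)$ whose instances, for $\alpha\in\lzero$, belong to $\lang$. Its \emph{counterpart} is the schema $\ell^\circ(\neg\I{i}\phi,\phi)$, for $\phi\in\lang$.
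\end{definition}

\begin{example}\label{ex:links}
Up to propositional equivalence, the following are link schemata and their counterparts. In the first line $\chi$ is a fixed formula.
\[
\begin{array}{lll}
\text{conditional sharing} & \chi\wedge\E{i}\alpha\to\E{j}\alpha & \chi\wedge\I{i}\phi\to\I{j}\phi\\
\text{positive access} & \E{i}\alpha\to\E{j}\E{i}\alpha & \I{i}\phi\to\I{j}\I{i}\phi\\
\text{negative access} & \neg\E{i}\alpha\to\E{j}\neg\E{i}\alpha & \neg\I{i}\phi\to\I{j}\neg\I{i}\phi\\
\text{trust} & \I{j}(\E{i}\alpha\to\alpha) & \I{j}(\I{i}\phi\to\phi)\\
\text{correctness} & \E{i}\alpha\to\alpha & \I{i}\phi\to\phi
\end{array}
\]
For $i=j$, the two access schemata are positive and negative introspection.
\end{example}

\section{Formal Semantics}\label{sec:sem}

\subsection{Belief bases and consequence}

We first recall the semantics and the calculus of \cite{Source}.

\begin{definition}[State]
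A \emph{state}, or multi-agent belief base, is a tuple $B=(B_1,\dots,B_n,V)$ with $B_i\subseteq\lzero$ and $V\subseteq\Atm$. We put $B\models p$ iff $p\in V$, and $B\models\E{i}\alpha$ iff $\alpha\in B_i$, with the usual Boolean clauses. We write $B\R{i}C$, and call $C$ an \emph{$i$-alternative} of $B$, if $C\models\alpha$ for all $\alpha\in B_i$.
\end{definition}

A state is thus the same thing as an assignment of truth values to the prime formulas.

\begin{definition}[Model]
A \emph{context} is a set of states. It is \emph{consistent} if each of its states has an $i$-alternative in it, for every $i$. A \emph{consistent multi-agent belief model} (CMAB) is a pair $(B,\Cxt)$ in which $\Cxt$ is a consistent context and $B$ is a state with an $i$-alternative in $\Cxt$ for every $i$. Formulas of $\lzero$ are evaluated at the state, the connectives are classical, and
\[
(B,\Cxt)\models\I{i}\phi \iff (C,\Cxt)\models\phi \text{ for all } C\in\Cxt \text{ with } B\R{i}C .
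\]
\end{definition}

In \cite{Source} the state $B$ need not belong to $\Cxt$, whereas some later work requires it \cite{Cognitive}. We treat both conventions at once. In the \emph{general reading}, a \emph{model} is any CMAB. In the \emph{centred reading}, it is a CMAB with $B\in\Cxt$. We fix one reading from now on; all results hold for either.

A link is \emph{legal} if the reading is centred, or if its second hole lies in the scope of a belief operator. A link schema is legal if its link is. In Example~\ref{ex:links}, correctness is legal only in the centred reading, and the other schemata are legal in both.

\begin{definition}[Consequence]
Let $\Theta,\Gamma\subseteq\lang$. A \emph{$\Theta$-model} is a model $(B,\Cxt)$ such that $(C,\Cxt)\models\Theta$ for all $C\in\Cxt\cup\{B\}$. We write $\Gamma\models_\Theta\phi$ if $(B,\Cxt)\models\phi$ for every $\Theta$-model with $(B,\Cxt)\models\Gamma$.
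\end{definition}

For $\Theta\subseteq\lzero$, let $\Max_\Theta$ be the union of all consistent contexts whose states satisfy $\Theta$. It is the largest such context. We omit the subscript $\Theta$ whenever it is empty.

\begin{definition}[Derivability]
A \emph{theory} is a subset of $\lang$ that contains all propositional tautologies and all formulas
\[
\I{i}\phi\wedge\I{i}(\phi\to\psi)\to\I{i}\psi \quad(\mathbf{K}),
\qquad\qquad
\neg(\I{i}\phi\wedge\I{i}\neg\phi)\quad(\mathbf{D}),
\]
and is closed under modus ponens and under necessitation for each $\I{i}$. The least theory including $\Delta$ is $\Th(\Delta)$. For $\Sigma\subseteq\lzero$, put
\[
\Int_\Sigma=\{\E{i}\alpha\to\I{i}\alpha : i\in\Agt,\ \alpha\in\Sigma\}.
\]
The logic \LDA{} is $\Th(\Int_{\lzero})$. We write $\Gamma\vdash_\Theta\phi$ if $\bigwedge\Gamma_0\to\phi$ belongs to $\Th(\LDA\cup\Theta)$ for some finite $\Gamma_0\subseteq\Gamma$.
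\end{definition}

The formulas true at all states of a model form a theory that includes \LDA. Hence $\Gamma\vdash_\Theta\phi$ implies $\Gamma\models_\Theta\phi$.

\subsection{Failure of compactness}

The converse fails because of the following property, on which all our calculi are based.

\begin{lemma}\label{lem:sound}
Let $(B,\Cxt)$ be a model, $C\in\Cxt\cup\{B\}$, and $\ell$ a legal implicit link. If $(C,\Cxt)\models\ell(\neg\E{i}\alpha,\alpha)$ for all $\alpha\in\lzero$, then $(C,\Cxt)\models\ell(\neg\I{i}\phi,\phi)$ for all $\phi\in\lang$.
\end{lemma}

\begin{proof}
For an implicit path $F$ and a state $D$, define a set of states $F[D]$ as follows. Put $\#[D]=\{D\}$. Let $(\chi\vee F)[D]$ be empty if $\chi$ is true at $D$, and $F[D]$ otherwise. Let $(\I{j}F)[D]$ be the union of the sets $F[D']$ for the $j$-alternatives $D'\in\Cxt$ of $D$. By induction on $F$, the formula $F(\psi)$ is true at $D$ iff $\psi$ is true throughout $F[D]$.

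Let $\ell=F(G(\#_1)\vee H(\#_2))$, and suppose that $\ell(\neg\I{i}\phi,\phi)$ is false at $C$. Then there are $C'\in F[C]$, $D\in G[C']$ and $D'\in H[C']$ with $\I{i}\phi$ true at $D$ and $\phi$ false at $D'$. Since $\ell$ is legal, $D'\in\Cxt$. So $D'$ is not an $i$-alternative of $D$, and some $\alpha\in D_i$ is false at $D'$. The same three states show that $\ell(\neg\E{i}\alpha,\alpha)$ is false at $C$.
\end{proof}

\begin{proposition}\label{prop:noncompact}
Let $\Gamma=\{\E{1}\alpha\to\E{1}\E{1}\alpha:\alpha\in\lzero\}$ and $\phi=\I{1}p\to\I{1}\I{1}p$. Then $\Gamma\models\phi$, but $\Gamma\nvdash\phi$, and no finite subset of $\Gamma$ entails $\phi$.
\end{proposition}

\begin{proof}
The set $\Gamma$ entails $\neg\E{1}\alpha\vee\I{1}\I{1}\alpha$ for every $\alpha$, so it entails $\phi$ by Lemma~\ref{lem:sound}.

Let $\Gamma_0\subseteq\Gamma$ be finite, and let $q\neq p$ be an atom not occurring in it. Let $B$ have $B_1=\{q\}$, all other bases empty, and $V=\emptyset$. Let $C$ have empty bases and $V=\{p,q\}$. Then $(B,\{B,C\})$ is a model. It satisfies $\Gamma_0$, whose antecedents are all false at $B$. The only $1$-alternative of $B$ in the context is $C$, and $C\R{1}B$, so $\phi$ is false at $B$. Thus $\Gamma_0\not\models\phi$. By soundness, $\Gamma\nvdash\phi$.
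\end{proof}

So no sound calculus with finite derivations is complete for all premise sets.

\section{Two model constructions}\label{sec:models}

We use standard facts about the maximal $\Lambda$-consistent sets of a theory $\Lambda$ \cite[Section~4.2]{BRV}. Every $\Lambda$-consistent set extends to a maximal one. For maximal sets, write $w\to_i v$ if $\{\psi:\I{i}\psi\in w\}\subseteq v$. Then $\I{i}\psi\in w$ iff $\psi\in v$ whenever $w\to_i v$. By $\mathbf{D}$, the relations $\to_i$ are serial.

\paragraph{Contexts closed under alternatives}
Let $\Sigma$ be a \emph{proper} subset of $\lzero$ that is closed under subformulas. The first construction identifies explicit with implicit belief outside $\Sigma$. Define a translation $\phi\mapsto\phi^*$ that fixes atoms, commutes with $\neg$, $\wedge$ and $\I{i}$, and satisfies
\[
(\E{i}\beta)^*=
\begin{cases}
\E{i}\beta & \text{if }\beta\in\Sigma,\\
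\I{i}(\beta^*) & \text{if }\beta\notin\Sigma .
\end{cases}
\]
If $\Sigma(\{\phi\})\subseteq\Sigma$, then $\phi^*=\phi$. In particular, $\beta^*=\beta$ for $\beta\in\Sigma$.

\begin{lemma}\label{lem:closed}
Let $\Lambda$ be a theory including $\Int_\Sigma$. For each maximal $\Lambda$-consistent set $w$, define a state $B^w$ by
\[
B^w_i=\{\beta\in\lzero:(\E{i}\beta)^*\in w\},\qquad V^w=w\cap\Atm .
\]
The set $\Cxt_\Lambda$ of these states is a consistent context. For every context $\Cxt\supseteq\Cxt_\Lambda$, every $w$ and every $\phi\in\lang$,
\[
(B^w,\Cxt)\models\phi\iff\phi^*\in w .
\]
\end{lemma}

\begin{proof}
We have $B^w\models\alpha$ iff $\alpha^*\in w$. This holds by definition for prime $\alpha$, and hence for all $\alpha\in\lzero$. We claim that, for \emph{every} state $C$,
\begin{equation}\label{eq:alt}
B^w\R{i}C\iff C=B^v\text{ for some }v\text{ with }w\to_i v .
\end{equation}

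($\Leftarrow$) Let $\beta\in B^w_i$. Then $\I{i}\beta^*\in w$, by definition if $\beta\notin\Sigma$ and by $\Int_\Sigma$ if $\beta\in\Sigma$. So $\beta^*\in v$, that is, $B^v\models\beta$.

($\Rightarrow$) Consider the set
\[
Y=\{\psi:\I{i}\psi\in w\}\cup\{\alpha^*:C\models\alpha\}.
\]
Suppose it is $\Lambda$-inconsistent. Its second part is non-empty and closed under conjunction, so $\I{i}\neg\alpha^*\in w$ for some $\alpha$ true at $C$. Choose $\gamma\in\lzero\setminus\Sigma$ and put $\beta=\neg\alpha\wedge(\gamma\vee\neg\gamma)$. Then $\beta\notin\Sigma$, and $\beta^*$ is propositionally equivalent to $\neg\alpha^*$. Hence $\beta\in B^w_i$. But $\beta$ is false at $C$, contradicting $B^w\R{i}C$.

So $Y$ extends to a maximal consistent set $v$, and $w\to_i v$. Every formula of $\lzero$ true at $C$ is true at $B^v$. Therefore $C=B^v$, which proves (\ref{eq:alt}).

Consistency of $\Cxt_\Lambda$ follows from (\ref{eq:alt}) and seriality. The last assertion is proved by induction on $\phi$, and only the case $\I{i}\psi$ remains. By (\ref{eq:alt}) and the induction hypothesis, $(B^w,\Cxt)\models\I{i}\psi$ iff $\psi^*\in v$ whenever $w\to_i v$. This holds iff $\I{i}\psi^*\in w$.
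\end{proof}

The next lemma describes the effect of the translation on link schemata.

\begin{lemma}\label{lem:star}
Let $\theta=\ell(\neg\E{i}\alpha,\alpha)$ be an instance of a link schema whose set $X$ of side formulas satisfies $\Sigma(X)\subseteq\Sigma$.
\begin{itemize}
\item[(i)] If $\alpha\notin\Sigma$, then $\theta^*=\ell^\circ(\neg\I{i}\alpha^*,\alpha^*)$.
\item[(ii)] If $\alpha\in\Sigma$, then $\theta\to\theta^*$ belongs to \LDA.
\item[(iii)] The formula $\theta\to\ell^\circ(\neg\E{i}\alpha,\alpha)$ belongs to \LDA.
\end{itemize}
\end{lemma}

\begin{proof}
The translation fixes the side formulas.

(i) The argument of each $\E{j}$ on the three paths contains $\alpha$, so it lies outside $\Sigma$. Each of these operators therefore becomes $\I{j}$, and $\E{i}\alpha$ becomes $\I{i}\alpha^*$.

(ii) The formula $\theta$ is built by $\vee$, $\I{j}$ and $\E{j}$ from $\alpha$, $\neg\E{i}\alpha$ and side formulas, all of which are fixed by the translation. We show that $\psi\to\psi^*$ is in \LDA{} for each $\psi$ in this construction. The cases $\vee$ and $\I{j}$ follow by monotonicity. A formula $\E{j}\psi$ is either fixed or translated as $\I{j}\psi^*$. In the second case, use $\E{j}\psi\to\I{j}\psi$ and monotonicity.

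(iii) Use the same induction, replacing every $\E{j}$ on the paths by $\I{j}$.
\end{proof}

\paragraph{Contexts built from trees}
The first construction needs a formula $\gamma$ outside $\Sigma$. When there is none, we look for formulas that exclude unwanted alternatives one pair of states at a time. The following rule, for legal implicit links $\ell$, guarantees that they can be found:
\begin{equation}\tag{\textbf{Link}$^\omega$}\label{rule:omega}
\frac{\ell(\neg\E{i}\alpha,\alpha)\quad\text{for all }\alpha\in\lzero}{\ell(\neg\I{i}\phi,\phi)}
\end{equation}

\begin{lemma}\label{lem:tree}
Let $\Lambda$ be a theory including \LDA. Let $\Omega\supseteq\Lambda$ be closed under modus ponens and (\ref{rule:omega}), and let $\phi_0\notin\Omega$. Then there is a $\Lambda$-model $(B,\Cxt)$, with $\Cxt$ countable, that satisfies $\Omega\cup\{\neg\phi_0\}$.
\end{lemma}

\begin{proof}
We use finite rooted trees whose edges are labelled by agents and whose nodes $x$ are labelled by finite sets of formulas $\lab(x)$. Put
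\[
\fm(x)=\bigwedge\lab(x)\ \wedge\bigwedge_{j\in\Agt}\ \bigwedge_{y\text{ a $j$-child of }x}\Ip{j}\,\fm(y),
\]
and let $\fm(T)$ be the formula of the root of $T$. Call $T$ \emph{coherent} if $\neg\fm(T)\notin\Omega$. In a coherent tree every $\fm(x)$ is $\Lambda$-consistent, since inconsistency would propagate to the root by necessitation. Write $T[x{:}\psi]$ for the result of adding $\psi$ to $\lab(x)$. Call a node \emph{eligible} if it is not the root or if the reading is centred.

Each of the following three tasks can be carried out on a coherent tree $T$ so that the result is coherent.

\emph{Decision.} Given $x$ and $\psi$, add $\psi$ or $\neg\psi$ to $\lab(x)$. Conjunction and $\Ip{j}$ distribute over disjunction, so $\Lambda$ contains
\[
\fm(T)\to\fm(T[x{:}\psi])\vee\fm(T[x{:}\neg\psi]).
\]
Hence one of the two trees is coherent.

\emph{Witness.} Given $\neg\I{i}\psi\in\lab(x)$, add to $x$ a new $i$-child with label $\{\neg\psi\}$. This leaves $\fm(T)$ unchanged up to equivalence in $\Lambda$.

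\emph{Separation.} Given $\I{i}\psi\in\lab(x)$ and $\neg\psi\in\lab(y)$ with $y$ eligible, pass to $T[x{:}\E{i}\alpha][y{:}\neg\alpha]$ for a suitable $\alpha$. The nodes $x$ and $y$ may coincide.

To find $\alpha$, note that $\neg\fm(u)$ is equivalent to the disjunction of $\neg\bigwedge\lab(u)$ and the formulas $\I{j}\neg\fm(u')$, for the $j$-children $u'$ of $u$. Expand $\neg\fm(T)$ in this way along the branches leading to $x$ and $y$, and treat all other disjuncts as side formulas. Let $z$ be the last node common to the two branches. We obtain implicit paths $F$ from the root to $z$, $G$ from $z$ to $x$, and $H$ from $z$ to $y$. The link $\ell=F(G(\#_1)\vee H(\#_2))$ is such that
\begin{equation}\label{eq:tree}
\ell(\chi_1,\chi_2)\leftrightarrow\neg\fm\big(T[x{:}\neg\chi_1][y{:}\neg\chi_2]\big)
\end{equation}
belongs to $\Lambda$ for all $\chi_1,\chi_2$. The number of operators above its second hole is the depth of $y$, so $\ell$ is legal. If no $\alpha$ gave a coherent tree, then (\ref{eq:tree}) would put every $\ell(\neg\E{i}\alpha,\alpha)$ in $\Omega$. The rule would give $\ell(\neg\I{i}\psi,\psi)\in\Omega$. By (\ref{eq:tree}) this formula is equivalent to $\neg\fm(T)$, contradicting coherence.

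Now start from a single node labelled $\{\neg\phi_0\}$, which is coherent. Name nodes by natural numbers. There are countably many tasks, so we can list them with each occurring infinitely often. Go through the list, carrying out a task whenever it applies. In the limit we obtain a countable tree, in which each node $x$ has a label $\Phi_x$ that is a maximal $\Lambda$-consistent set.

Coherence at the finite stages gives two further facts. First, the label of the root includes $\Omega$, since it cannot contain the negation of a member of $\Omega$. Second, if $y$ is an $i$-child of $x$, then $\Phi_x\to_i\Phi_y$. Otherwise we would have $\I{i}\psi\in\lab(x)$ and $\neg\psi\in\lab(y)$ at some stage, making $\fm(x)$ inconsistent.

Let $B^x$ be the state whose true prime formulas are those in $\Phi_x$, and put $\Cxt=\{B^y:y\text{ is eligible}\}$. Then $B^x\models\alpha$ iff $\alpha\in\Phi_x$. If $y$ is an $i$-child of $x$, the axioms $\E{i}\alpha\to\I{i}\alpha$ give $B^x\R{i}B^y$. We prove by induction on $\psi$ that, for all nodes $x$,
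\[
(B^x,\Cxt)\models\psi\iff\psi\in\Phi_x .
\]
Only the modal case needs an argument. If $\I{i}\psi\notin\Phi_x$, a witness task provides an $i$-child $y$ with $\psi\notin\Phi_y$. So $\I{i}\psi$ is false at $B^x$. Suppose $\I{i}\psi\in\Phi_x$, and let $y$ be eligible with $\psi$ false at $B^y$. Then $\neg\psi\in\Phi_y$, and a separation task provides $\alpha\in B^x_i$ that is false at $B^y$. So $B^y$ is not an $i$-alternative of $B^x$. Hence $\I{i}\psi$ is true at $B^x$.

Every $\Phi_x$ includes $\Lambda$, and in particular contains each $\neg\I{i}\bot$. Taking for $B$ the state of the root, we obtain the required model.
\end{proof}

\section{Axiomatics and decidability}\label{sec:ax}

\paragraph{Arbitrary premises and assumptions}
Write $\Gamma\vdash^\omega_\Theta\phi$ if $\phi$ belongs to the least set that includes $\Gamma\cup\Th(\LDA\cup\Theta)$ and is closed under modus ponens and (\ref{rule:omega}).

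\begin{theorem}\label{thm:omega}
For all $\Gamma,\Theta\subseteq\lang$ and $\phi\in\lang$, we have $\Gamma\vdash^\omega_\Theta\phi$ if and only if $\Gamma\models_\Theta\phi$.
\end{theorem}

\begin{proof}
Soundness follows from Lemma~\ref{lem:sound}. For completeness, apply Lemma~\ref{lem:tree} to $\Lambda=\Th(\LDA\cup\Theta)$ and $\Omega=\{\psi:\Gamma\vdash^\omega_\Theta\psi\}$.
\end{proof}

\paragraph{Schematic assumptions}
Let $P$ be a finite set of atoms. A \emph{$P$-substitution} uniformly replaces atoms outside $P$ by formulas of $\lzero$, also inside the operators $\E{i}$. Call $\Theta$ \emph{$P$-schematic} if it is closed under $P$-substitutions. The set of instances of finitely many axiom schemata is $P$-schematic, where $P$ consists of the atoms they mention.

For such $\Theta$, one premise of (\ref{rule:omega}) can stand for all of them. Consider the rule
\begin{equation}\tag{\textbf{Link}}\label{rule:fin}
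\frac{\ell(\neg\E{i}q,q)}{\ell(\neg\I{i}\phi,\phi)}
\end{equation}
where $\ell$ is a legal implicit link and $q$ is an atom that is not in $P$ and does not occur in $\ell$. Let $\Lambda_\Theta$ be the least theory that includes $\LDA\cup\Theta$ and is closed under (\ref{rule:fin}). Write $\Gamma\vdash^{\mathrm{f}}_\Theta\phi$ if $\bigwedge\Gamma_0\to\phi$ is in $\Lambda_\Theta$ for some finite $\Gamma_0\subseteq\Gamma$.

\begin{theorem}\label{thm:fin}
Let $\Theta$ be $P$-schematic for a finite $P$, and suppose that infinitely many atoms do not occur in $\Gamma$. Then $\Gamma\vdash^{\mathrm{f}}_\Theta\phi$ if and only if $\Gamma\models_\Theta\phi$.
\end{theorem}

\begin{proof}
For soundness, we show by induction on derivations that every $P$-substitution instance of a member of $\Lambda_\Theta$ is true at all states of all $\Theta$-models. The axioms and $\Theta$ are closed under $P$-substitutions, and these commute with modus ponens and necessitation. Consider an application of (\ref{rule:fin}) and a $P$-substitution $s$. For any $\alpha$, modify $s$ so that it sends $q$ to $\alpha$. The modified substitution turns the premise into $(s\ell)(\neg\E{i}\alpha,\alpha)$, which is therefore true everywhere. By Lemma~\ref{lem:sound}, so is $(s\ell)(\neg\I{i}s\phi,s\phi)$.

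For completeness, put $\Omega=\{\psi:\Gamma\vdash^{\mathrm{f}}_\Theta\psi\}$. This set includes $\Gamma\cup\Lambda_\Theta$ and is closed under modus ponens. By Lemma~\ref{lem:tree}, it remains to check closure under (\ref{rule:omega}). Suppose $\ell(\neg\E{i}\alpha,\alpha)\in\Omega$ for all $\alpha$. Choose $q\notin P$ that occurs in none of $\Gamma$, $\ell$ and $\top$. For some finite $\Gamma_0\subseteq\Gamma$,
\[
\neg\textstyle\bigwedge\Gamma_0\vee\ell(\neg\E{i}q,q)\ \in\ \Lambda_\Theta .
\]
Now $\neg\bigwedge\Gamma_0\vee\ell$ is a legal implicit link in which $q$ does not occur. Applying (\ref{rule:fin}) to it gives $\ell(\neg\I{i}\psi,\psi)\in\Omega$ for every $\psi$.
\end{proof}

\paragraph{Link schemata}
For link schemata, the rule can be replaced by one additional schema for each of them.

\begin{theorem}\label{thm:link}
Consider any family of legal link schemata. Let $\Theta$ be the set of their instances, $\Theta^\circ$ the set of instances of their counterparts, and $X$ the set of their side formulas. If $\Gamma\cup\{\phi\}\cup X$ is non-exhaustive, the following are equivalent:
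\begin{itemize}
\item[(a)] $\Gamma\vdash_{\Theta\cup\Theta^\circ}\phi$;
\item[(b)] $\Gamma\models_\Theta\phi$.
\end{itemize}
If moreover $\Theta\subseteq\lzero$, they are also equivalent to:
\begin{itemize}
\item[(c)] for all $B\in\Max_\Theta$, if $(B,\Max_\Theta)\models\Gamma$ then $(B,\Max_\Theta)\models\phi$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Sigma=\Sigma(\Gamma\cup\{\phi\}\cup X)$. By Lemmas~\ref{lem:star}(iii) and~\ref{lem:sound}, every $\Theta$-model is a $\Theta^\circ$-model. So (a) implies (b). Also (b) implies (c), since the pairs in (c) are $\Theta$-models.

Suppose that (a) fails, and put $\Lambda=\Th(\LDA\cup\Theta\cup\Theta^\circ)$. Extend $\Gamma\cup\{\neg\phi\}$ to a maximal $\Lambda$-consistent set $w$. By Lemma~\ref{lem:star}(i) and (ii), $\theta^*\in\Lambda$ for every $\theta\in\Theta$. So $(B^w,\Cxt_\Lambda)$ is a $\Theta$-model by Lemma~\ref{lem:closed}. The translation fixes $\Gamma\cup\{\neg\phi\}$, so this model refutes (b). If $\Theta\subseteq\lzero$, then $\Cxt_\Lambda\subseteq\Max_\Theta$, and Lemma~\ref{lem:closed} shows that $B^w$ also refutes (c).
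\end{proof}

The empty family gives the following strengthening of the completeness theorem of \cite{Source}.

\begin{corollary}\label{cor:lda}
If $\Gamma\cup\{\phi\}$ is non-exhaustive, then $\phi$ is derivable from $\Gamma$ in \LDA{} iff it follows from $\Gamma$ in all models, iff it follows from $\Gamma$ at all states of the single context $\Max$.
\end{corollary}

In terms of $\Sigma(\Gamma\cup\{\phi\})$ this is optimal. The only value excluded is $\lzero$, and there completeness fails by Proposition~\ref{prop:noncompact}.

The shape of link schemata also matters. One more occurrence of $\alpha$, of either polarity, can make the counterpart unsound.

\begin{example}
Take three agents, and a context formed by fixed bases together with all valuations. With $B_1=\{p\}$, $B_2=\{\neg\neg p\}$ and $B_3=\emptyset$, the schema $\E{1}\alpha\wedge\E{2}\alpha\to\E{3}\alpha$ holds, but $\I{1}p\wedge\I{2}p\to\I{3}p$ fails. With $B_1=\{p,q\}$, $B_2=\{p\}$ and $B_3=\{q\}$, the schema $\E{1}\alpha\to\E{2}\alpha\vee\E{3}\alpha$ holds, but $\I{1}\phi\to\I{2}\phi\vee\I{3}\phi$ fails for $\phi=p\wedge q$. Both schemata are covered by Theorem~\ref{thm:fin}.
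\end{example}

\paragraph{Decidability}
If the link schemata have no side formulas, then $\Th(\Theta^\circ)$ is an ordinary normal modal logic over the prime formulas. Its \emph{global consequence problem} asks, for finite $\Delta$, whether $\phi\in\Th(\Theta^\circ\cup\Delta)$.

\begin{corollary}
For a fixed finite family of legal link schemata without side formulas, validity in $\Theta$-models reduces in polynomial time to global consequence in $\Th(\Theta^\circ)$.
\end{corollary}

\begin{proof}
Given $\phi$, put $\Sigma=\Sigma(\{\phi\})$. Let $\Delta$ consist of $\Int_\Sigma$ and the translations $\theta^*$ of the instances $\theta$ with $\alpha\in\Sigma$. It is computable in polynomial time. Put $\Lambda=\Th(\Theta^\circ\cup\Delta)$. By Lemmas~\ref{lem:star} and~\ref{lem:sound}, the members of $\Lambda$ are valid in $\Theta$-models, and $\theta^*\in\Lambda$ for all $\theta\in\Theta$. If $\phi\notin\Lambda$, Lemma~\ref{lem:closed} therefore gives a $\Theta$-model falsifying $\phi$. So $\phi$ is valid iff $\phi\in\Lambda$.
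\end{proof}

For arbitrary schemata, the bound that comes from Theorem~\ref{thm:fin} is the best possible.

\begin{proposition}
If $\Theta$ is the set of instances of finitely many schemata, validity in $\Theta$-models is recursively enumerable. For some such $\Theta\subseteq\lzero$ it is $\Sigma^0_1$-complete.
\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{thm:fin}. For the second, fix a two-counter machine for which halting from a given configuration is $\Sigma^0_1$-complete \cite{Minsky}. Take an atom $z$ and an atom $p_k$ for each control state $k$. Put $c_k(\alpha,\beta)=\E{1}(\top\vee(p_k\wedge(\alpha\wedge\beta)))$, and code the configuration $(k,a,b)$ by $c_k(\neg^a z,\neg^b z)$. Transitions from $k$ to $l$ that increment, decrement or test for zero the first counter give, respectively, the schemata
\[
c_k(\alpha,\beta)\to c_l(\neg\alpha,\beta),\qquad
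c_k(\neg\alpha,\beta)\to c_l(\alpha,\beta),\qquad
c_k(z,\beta)\to c_l(z,\beta).
\]
Treat the second counter symmetrically, and add $\neg c_h(\alpha,\beta)$ for the halting state $h$.

If the machine halts from a configuration, the negation of its code follows propositionally from $\Theta$. Otherwise, let $B$ be the state whose true prime formulas are the codes of the configurations on the run. It satisfies $\Theta$, and its bases contain only tautologies. So $(B,\{B\})$ is a $\Theta$-model of the code of the initial configuration.
\end{proof}

\section{Complexity of consequence from a belief base}\label{sec:cx}

For a state $B$, let $\Gamma_B$ consist of the prime formulas true at $B$ and the negations of the other prime formulas. Then $\Gamma_B\models\phi$ says that $\phi$ holds in every model with actual state $B$, whatever the context. The set $\Gamma_B$ is exhaustive, even if $B$ is finite.

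\paragraph{Finite states}
We use the following known result \cite{Spaan}. For any fixed $n\geq1$, it is EXPTIME-complete to decide, given modal formulas $\psi$ and $\chi$, whether some Kripke model makes $\psi$ true everywhere and $\chi$ true somewhere. A formula is $\Th(\Delta)$-consistent iff it is satisfiable in a Kripke model in which $\Delta$ and all $\Ip{i}\top$ are true everywhere. So this can be tested in exponential time for finite $\Delta$.

\begin{theorem}
Deciding whether $\Gamma_B\models\phi$, for a formula $\phi$ and a state $B$ with finite components, is EXPTIME-complete.
\end{theorem}

\begin{proof}
Put $b_i=\bigwedge B_i$ and $\Sigma=\Sigma(\{\phi,b_1,\dots,b_n\})$. Let $J$ be a set of subformulas of $\phi$ of the form $\I{i}\psi$. Declaring exactly these to be true, and evaluating $\lzero$ at $B$, \emph{predicts} a truth value for each subformula of $\phi$. Put
\[
\Delta=\{b_i\to\psi:\I{i}\psi\in J\},\qquad \Lambda=\Th(\Int_\Sigma\cup\Delta).
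\]
We claim that the prediction is correct in some model with actual state $B$ iff the following conditions hold:
\begin{itemize}
\item[(1)] each $b_i$ is $\Lambda$-consistent, and so is $b_i\wedge\neg\psi$ for each subformula $\I{i}\psi\notin J$ of $\phi$;
\item[(2)] in the centred reading, the members of $\Delta$ are predicted to be true.
\end{itemize}
If the prediction is correct in $(B,\Cxt)$, then $\Delta$, and hence $\Lambda$, is true throughout $\Cxt$. Both conditions follow.

Conversely, take the context $\Cxt_\Lambda$ of Lemma~\ref{lem:closed}, with $B$ added in the centred reading. By that lemma, $\Delta$ holds throughout $\Cxt_\Lambda$, and each formula listed in (1) holds somewhere in it. So we have a model, and the subformulas $\I{i}\psi\notin J$ are false at $B$. We check the remaining predictions by induction on subformulas. If $\I{i}\psi\in J$, then $\psi$ holds at the $i$-alternatives of $B$ in $\Cxt_\Lambda$, by $\Delta$. If $B$ was added and $B\models b_i$, then $\psi$ holds at $B$ by (2) and the induction hypothesis. This proves the claim. Trying all $J$ takes exponential time.

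For hardness, let $\psi,\chi$ be formulas with the single box $\I{1}$ and no $\E{i}$, and let $s$ be a new atom. Obtain $\psi^s$ and $\chi^s$ by relativizing each box to $\I{1}(s\to\cdot\,)$. Let $B$ have $B_1=\{s\}$ and all other components empty. Put $\phi=\I{1}\psi^s\wedge\Ip{1}\chi^s$.

If $(B,\Cxt)\models\phi$, the states of $\Cxt$ that satisfy $s$ form a Kripke model with $\psi$ true everywhere and $\chi$ true somewhere. Conversely, take such a Kripke model and make $s$ true at all its worlds. Add a world at which $s$ is false, accessible for all agents from all worlds, itself included. This shows that $s\wedge\chi^s$ is consistent with $\Lambda=\Th(\{s\to\psi^s\})$. By Lemma~\ref{lem:closed} with $\Sigma=\emptyset$, the pair $(B,\Cxt_\Lambda\cup\{B\})$ is a model of $\phi$. So the Kripke model exists iff $\Gamma_B\not\models\neg\phi$.
\end{proof}

\paragraph{Computable states}
A state is \emph{computable} if its components are decidable sets. Decidable sets are given by indices of their decision procedures.

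\begin{theorem}\label{thm:pi}
The problem whether $\Gamma\models\phi$, for decidable $\Gamma$, is $\Pi^1_1$-complete. It is $\Pi^1_1$-hard already for $\Gamma=\Gamma_B$ with $B$ computable and the fixed conclusion $\phi=\neg\I{1}p$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:omega}, $\Gamma\models\phi$ iff $\phi$ belongs to every set that includes $\Gamma\cup\LDA$ and is closed under modus ponens and (\ref{rule:omega}). This is a $\Pi^1_1$ condition.

Well-foundedness of computable trees of finite sequences of numbers is $\Pi^1_1$-complete \cite[Chapter~16]{Rogers}. Given such a tree, form the binary tree $U$ of all words $0^{a_1}1\cdots0^{a_k}10^a$ for which $(a_1,\dots,a_k)$ is a node. The original tree is ill-founded iff $U$ has a branch with infinitely many $1$s. We construct $B$ so that this holds iff $\I{1}p$ is true in some model with actual state $B$.

Take distinct atoms $p,x_0,x_1,\dots$. The values of the $x_j$ at a state form its \emph{sequence}. For a binary word $u$, let $\delta_u$ be the conjunction of literals saying that the sequence begins with $u$. Let $Z$ consist of the formulas
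\[
x_{j+1}\to\E{1}x_j,\qquad \neg x_{j+1}\to\E{1}\neg x_j,\qquad \E{1}\neg p \qquad (j\geq0),
\]
each prefixed by any number, possibly zero, of operators $\E{1}$. If $C\models Z$ and $C\R{1}D$, then $D\models Z\cup\{\neg p\}$, and the sequence of $D$ is that of $C$ without its first bit. Define $B$ by $V=\{p\}$ and
\[
B_1=Z\ \cup\ \{p\to\neg\delta_u:u\notin U\}\ \cup\ \{p\vee\neg x_j:j\geq0\}.
\]
In all states defined in this proof, the bases of the other agents are empty. The state $B$ is computable uniformly in $U$.

Suppose that $(B,\Cxt)$ is a model of $\I{1}p$. By consistency there is a chain $B\R{1}C^0\R{1}C^1\R{1}\cdots$ with all $C^m$ in $\Cxt$. Since $C^0\models p$, its sequence $\xi$ is a branch of $U$. For $m\geq1$, the state $C^m$ satisfies $Z$ and $\neg p$, and hence the first two parts of $B_1$. It is not a $1$-alternative of $B$, because $\I{1}p$ holds at $B$. So it falsifies some $p\vee\neg x_j$, which means that $\xi(m+j)=1$. Thus $\xi$ has infinitely many $1$s.

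Conversely, let $\xi$ be such a branch. Let $C^m$ have sequence $(\xi(m+j))_{j\geq0}$, with $p$ true only for $m=0$. Let the base of agent $1$ in $C^m$ consist of $Z$, $\neg p$, and the literals describing the sequence of $C^{m+1}$. Then $C^m\models Z$, $C^m\R{1}C^{m+1}$ and $B\R{1}C^0$. So $(B,\{B,C^0,C^1,\dots\})$ is a model. The states of this model that falsify $p$ are the $C^m$ with $m\geq1$, and each of them falsifies some $p\vee\neg x_j$. Hence $\I{1}p$ is true at $B$.
\end{proof}

\paragraph{The largest consistent context}
Corollary~\ref{cor:lda} holds for the single context $\Max$. We finish by showing that Theorem~\ref{thm:omega} has no such version.

\begin{theorem}\label{thm:soa}
The problem whether $(B,\Max)\models\phi$, for a computable state $B\in\Max$ and a formula $\phi$, is many-one equivalent to the set of true sentences of second-order arithmetic.
\end{theorem}

\begin{proof}
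A state belongs to $\Max$ iff it belongs to a countable consistent context. So $\Max$ is definable in second-order arithmetic, and the truth conditions translate each instance of the problem into a sentence.

Conversely, take a sentence whose atomic formulas have the forms $a+b=c$, $a\cdot b=c$ and $a\in X$. Replace each number variable by a variable over non-empty sets, read as its least element. Prenexing gives an equivalent sentence
\[
Q_1X_1\cdots Q_kX_k\ \mu(O_1,\dots,O_r).
\]
Here the quantifiers range over all subsets of $\mathbb{N}$ and $\mu$ is Boolean. Each $O_e$ either says that a set is non-empty, or says that certain least elements exist and satisfy an atomic formula. Thus $O_e$ holds iff it is witnessed by the first $t$ bits of $X_1,\dots,X_k$ for some $t$, and being witnessed by these bits is decidable.

Take distinct atoms $x_{l,m}$, standing for $m\in X_l$, and $o_1,\dots,o_r$. For $j=k,k-1,\dots,0$ we define a computable map $d_j$ from prime formulas to Boolean combinations of the atoms $x_{l,m}$ with $l\leq j$:
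\begin{itemize}
\item $d_j(x_{l,m})=x_{l,m}$ for $l\leq j$;
\item $d_k(\E{1}\neg^{2t}o_e)$ says that the first $t$ bits witness $O_e$;
\item for $j<k$, we put $d_j\big(\E{1}(\pi\leftrightarrow d_{j+1}(\pi))\big)=\top$ for every prime $\pi$, and $d_j(\E{1}\lambda)=\lambda$ for every literal $\lambda$ of the form $x_{l,m}$ or $\neg x_{l,m}$ with $l\leq j$;
\item $d_j(\pi)=\bot$ in all other cases.
\end{itemize}
For all sets $X_1,\dots,X_j$, there is exactly one state $S(X_1,\dots,X_j)$ that records these sets in the atoms $x_{l,m}$ and satisfies all formulas $\pi\leftrightarrow d_j(\pi)$.

For $j<k$, the third clause ensures that the $1$-alternatives of this state are exactly the states $S(X_1,\dots,X_j,Y)$ with $Y\subseteq\mathbb{N}$. For $j=k$, they are the states that satisfy $o_e$ whenever $O_e$ holds. One of these has empty bases and makes no other atom true. In every state $S(\cdots)$, the agents other than $1$ have empty bases. Hence the states $S(\cdots)$, together with all states with empty bases, form a consistent context, and so lie in $\Max$.

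It follows that $\I{1}o_e$ is true at $(S(X_1,\dots,X_k),\Max)$ iff $O_e$ holds. Obtain $\phi$ from the sentence by replacing universal quantifiers by $\I{1}$, existential quantifiers by $\Ip{1}$, and $O_e$ by $\I{1}o_e$. Let $B$ be the state $S(\,)$ given by $j=0$, which is computable uniformly in the sentence. Then the sentence is true iff $(B,\Max)\models\phi$.
\end{proof}

Derivability from decidable premises by an arithmetical family of rules with countably many premises is $\Pi^1_1$, as in the proof of Theorem~\ref{thm:pi}. By Theorem~\ref{thm:soa}, no such calculus captures consequence in $\Max$ for all premise sets.

\section{Related work}\label{sec:rel}

The language, the semantics and the calculus \LDA{} are due to Lorini \cite{Lorini18,Source}. His completeness proof filtrates a canonical Kripke-style model and then names each set of alternatives by a new atom, so it applies to one formula at a time. Proposition~\ref{prop:noncompact} shows that the theorem itself, and not just this proof, fails for arbitrary sets of formulas. The translation behind Lemma~\ref{lem:closed} is close in spirit to his embedding into the awareness logic of Fagin and Halpern \cite{FH}: it treats the agents as aware of every formula outside $\Sigma$.

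The journal version \cite{Lorini20} studies several variants of the logic, including correct and introspective beliefs. Particular instances of Theorem~\ref{thm:link} with $\Gamma=\emptyset$, notably correctness, thus have precedents. The new points are the syntactic criterion and the infinite premise sets. The closest precedent for part (c) is \cite[Theorem~13]{Lorini19}. It states that, for single formulas without explicit belief operators, validity in the context of all states, or of all correct states, agrees with validity in the corresponding class of models. That paper also proves PSPACE-hardness of model checking at finite states, and de Lima, Lorini and Schwarzentruber \cite{Only} prove PSPACE-completeness for contexts given by finite vocabularies. Axiomatizations for distributed belief, common belief and motivational attitudes appear in \cite{Herzig,Rapion,Cognitive}. They enlarge the language, which we have kept fixed.

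Our methods draw on several classical ideas. Implicit paths are a form of Goldblatt's admissible forms for infinitary modal rules \cite{Goldblatt}. Reading a finite tree as a formula, and using contexts with several holes, is familiar from nested sequents \cite{Brunnler}. The proof of Lemma~\ref{lem:tree} follows the pattern of the omitting types theorem \cite{CK}. What is omitted is a pair of states that are separated by an implicit belief but by no explicit one. Rules with a fresh atom go back to Gabbay \cite{Gabbay}; see also \cite{GG,Venema}. Theorem~\ref{thm:link} is modelled on Sahlqvist's idea of reading completeness off the shape of an axiom \cite[Chapters~3 and~4]{BRV}.

\section{Conclusion}

The definition of doxastic alternatives has two halves. \LDA{} expresses that every alternative satisfies the belief base. The rule (\ref{rule:omega}) expresses that every state of the context satisfying the base is an alternative, and with it the calculus is complete for arbitrary premises and assumptions. Under the hypotheses of Theorem~\ref{thm:fin} the rule becomes finitary, and under those of Theorem~\ref{thm:link} it can be replaced by axioms.

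We leave two questions open. The first is whether there is a finite list of schemata for which (\ref{rule:fin}) cannot be replaced by finitely many further schemata. The second is how to axiomatize consequence from infinite premise sets when every belief base in the context is required to be finite.

\end{document}
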